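# Weak-Signal Optimality of Measure-Transformed MUSIC via Its Scale Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the equation $\tau^2=(c+1)\lambda_{\max}(\hat\Sigma(\tau))$ by which Todros and Hero tune Gaussian measure-transformed (MT) MUSIC. It was devised to limit the loss in Gaussian noise, with $c$ left to the user. We ask what it does when the signals are weak and the noise is not Gaussian. For $p\ge3$ sensors we show that: (1) with $c=p/2-1$, a solution chosen from the data recovers the signal subspace in every compound Gaussian noise, from a number of snapshots that is optimal up to logarithmic factors, and (2) every other $c$ loses a polynomial factor in some $K$-distributed noise, owing to a phase transition at shape parameter $\nu=p/(c+1)$. Furthermore, for $\nu<1$, the sign covariance, Tyler's estimator and the maximum-likelihood scatter estimator need, in order, at least the square of the optimal number of snapshots.

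## I. Introduction

The MUSIC algorithm [2] estimates directions of arrival (DOAs) from the eigenvectors of the sample covariance. Its robust versions substitute the sign covariance [3] or an M-estimator of scatter [4].

In [1], Todros and Hero weight each snapshot $x$ by $\exp(-\|x\|^2/\tau^2)$ and take $\tau$ from the equation above, with $c=5$. In their simulations with heavy-tailed noise, the method works at lower signal power than even the maximum-likelihood (ML) scatter estimator of the true noise law. They attribute this to the rejection of large outliers. Their theory, however, keeps $\tau$ fixed. Later MT methods, such as [9], tune the weight by minimizing an estimated asymptotic error covariance.

It is known that quiet snapshots are especially informative. In [5], the Fisher information for a deterministic signal in $K$-distributed noise was shown to be possibly infinite, and in [6] the noise levels are estimated together with the DOAs. In [7], the optimal weights for high-dimensional principal component analysis were found to be, for weak signals, proportional to the inverse *square* of the noise variance. That result assumes finitely many known variances, and [8] estimates them by likelihood maximization. The exponent 2 that appears below has the same origin. To our knowledge, these works give no guarantee that is uniform over unknown noise laws, and the solutions of the equation in [1] have not been analyzed.

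In this paper, we show that for exactly one value of $c$ the equation locates a nearly best scale, without knowledge of the noise law or the signal power. In the weak-signal limit, this tuning is the source of the advantage: in spiky noise, every fixed $\tau$ does worse than the sign covariance.

Section II states the model and a benchmark. Section III treats $c=p/2-1$, and Section IV treats general $c$ in $K$-distributed noise. Section V compares with other estimators, Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

## II. Gaussian MT-MUSIC with weak signals

### A. Array model

The snapshots $X_1,\dots,X_N$ are independent copies of
$$X=\sqrt\gamma\,AS+W,\qquad W=\sqrt V\,\zeta. \tag{1}$$
Here $A\in\mathbb C^{p\times q}$ has known rank $q<p$, with $p\ge3$, and $\gamma>0$ is the signal power. The variables $S,V,\zeta$ are independent, $\zeta\sim\mathcal{CN}(0,I)$, and the texture $V>0$ has an arbitrary distribution function $F$.

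The signal $S$ has the same law as $-S$ and a non-singular covariance. Either $S$ is proper Gaussian, or $\|S\|$ is bounded above and away from zero, as for QAM and BPSK. We write $R=A\,\mathrm E[SS^H]A^H$ and let $\Pi$ be the orthogonal projector onto the range of $A$.

The matrix $A$ and the law of $S$ are fixed. Constants $C$ may depend on them and on $c$. They depend on $F$ only in statements where $F$ is fixed. The notation $U\asymp_P u$ means that $U/u$ and $u/U$ are both bounded in probability.

Errors are measured by the spectral norm $\|\hat\Pi-\Pi\|$. Upper bounds transfer to the DOAs under the usual conditions: the steering vector $\mathbf a(\theta)$ is $C^2$ on a compact interval, and $\|(I-\Pi)\mathbf a(\theta)\|^2$ vanishes only at the DOAs, which are non-degenerate interior minima. Replacing $\Pi$ by $\hat\Pi$ perturbs this function in $C^2$, and hence moves these minima, by $O(\|\hat\Pi-\Pi\|)$.

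### B. The selection rule

Put $t=\tau^2$ and $Y_n=X_n/\sqrt t$, and define
$$(\hat Z,\hat m,\hat M)(t)=\frac1N\sum_{n=1}^N e^{-\|Y_n\|^2}\,(1,\;Y_n,\;Y_nY_n^H). \tag{2}$$
The expectation of (2) is denoted by $(Z,0,M)(t)$. The empirical and population MT-covariances, divided by $t$, are
$$\hat B=\hat M/\hat Z-\hat m\hat m^H/\hat Z^2,\qquad B=M/Z. \tag{3}$$
Let $\hat\Pi(t)$ project onto $q$ leading eigenvectors of $\hat B(t)$. With $\hat r=p\lambda_{\max}(\hat B)$ and $r=p\lambda_{\max}(B)$, the rule of [1, Sec. III-D] reads
$$\hat r(t)=\beta,\qquad \beta\triangleq\frac p{c+1},\quad c>0. \tag{4}$$
Equation (4) may have several solutions, some produced by a handful of snapshots. Given $k\ge1$, we call a solution *supported* if its total weight $N\hat Z(t)$ is at least $k$. Since $\hat Z$ increases, the largest solution is supported whenever any solution is.

### C. A benchmark

Define
$$J=\mathrm E\big[\min(1,\gamma/V)^2\big],\qquad J_*=\sup_{t\ge\gamma}(\gamma/t)^2F(t),\qquad L=J/J_*. \tag{5}$$

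**Proposition 1.** *The total variation distance between the laws of $N$ snapshots and of $N$ noise-only snapshots is at most $C\sqrt{NJ}$. Moreover, $1\le L\le2\log(e/J)$.* [Proof: Appendix A.]

The first claim is a standard second-moment calculation [10]. It shows that any method, even one that knows $F$ and $\gamma$, needs $N\gtrsim1/J$ to distinguish two given steering matrices.

## III. The constant $c=p/2-1$

In this section, we first interpret (4) as a stationarity condition and then state the main result.

### A. What the rule maximizes

Let $a=t/(t+V)$ and $w=a^p\exp(-a\gamma\|AS\|^2/t)$. Given $(S,V)$, the weight $e^{-\|X\|^2/t}$ has mean $w$ and transforms the law of $X$ into $\mathcal{CN}(a\sqrt\gamma AS,\ t(1-a)I)$. Write $\mathrm E_w[\cdot]=\mathrm E[w\,\cdot]/Z$. As in [1, Thm. 1], $Z=\mathrm Ew$ and
$$B=G+bI,\qquad G=\frac\gamma tA\,\mathrm E_w[a^2SS^H]A^H,\qquad b=\mathrm E_w[1-a]. \tag{6}$$
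With $\partial=t\,\mathrm d/\mathrm dt$, differentiation of $Z$ gives
$$d(t)\triangleq\partial\log Z(t)=\operatorname{tr}B(t). \tag{7}$$

**Proposition 2.** *There are $\epsilon\in(0,1)$ and $C_1$, independent of $F$ and $\gamma$, such that:*

1. *For $t\le\epsilon\gamma$, we have $r(t)\ge(p+\beta)/2$.*
2. *For $t\ge\epsilon\gamma$,*
$$\mathrm E[a^p]/C_1\le Z\le \mathrm E[a^p],\qquad 0\le r-d\le p\|G\|\le C_1\gamma/t,$$
$$\lambda_q(G)\ge\frac{\gamma}{C_1t}\,\frac{\mathrm E[a^{p+2}]}Z\ge\frac\gamma{C_1t}(1-b)^2.$$

[Proof: Appendix B.]

Informally, the signal lifts $q$ eigenvalues of $B$ by about $\gamma/t$, while the sampling error is about $(NZ)^{-1/2}$. A good scale therefore maximizes
$$\Phi(t)=(\gamma/t)^2Z(t).$$
By (7), $\Phi$ is stationary where $d=2$. Since $r\approx d$ for $t\gg\gamma$, this is equation (4) with $\beta=2$. Part 1 keeps the scale from falling far below the unknown signal power.

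### B. Performance in arbitrary compound Gaussian noise

**Theorem 1.** *Let $c=p/2-1$, and let $\hat t$ maximize $\hat Z(t)/t^2$ among the supported solutions of (4). For each $\alpha\in(0,1)$ there is a constant $K$, depending only on $\alpha$, $A$ and the law of $S$, with the following property. For all $F,\gamma,N,k$ such that $k\ge K$ and $NJ\ge KkL^2$, with probability at least $1-\alpha$, the scale $\hat t$ exists and*
$$\|\hat\Pi(\hat t)-\Pi\|\le \frac{KL}{\sqrt{NJ}}. \tag{8}$$
[Proof: Appendix D.]

Taking $k=K$, a sample size of order $J^{-1}\log^2(e/J)$ suffices for any fixed accuracy, while order $J^{-1}$ is necessary. A slowly growing $k$ removes the need to know $K$. The theorem is uniform in $F$, so it covers multimodal textures and clutter with a thermal noise floor.

For the usual noise laws the logarithm is absent. If $\mathrm EV^{-2}<\infty$, then $J\asymp J_*\asymp\gamma^2$ as $\gamma\to0$. For $K$-distributed noise with shape $\nu\ne2$, we have $J\asymp J_*\asymp\gamma^{\min(\nu,2)}$. These cases include all four laws simulated in [1].

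## IV. A phase transition in $K$-distributed noise

In this section, $V$ has density $v^{\nu-1}e^{-v}/\Gamma(\nu)$, and $c>0$ is arbitrary with $\beta\neq\nu$. Set
$$(\kappa,t_N)=(\nu,\gamma)\ \text{ if }\nu<\beta,\qquad(\kappa,t_N)=(2,1)\ \text{ if }\nu>\beta.$$

**Theorem 2.** *Let $\gamma\to0$, $k\to\infty$ and $N\gamma^\kappa/k\to\infty$. Supported solutions exist with probability tending to one, and every data-dependent choice $\hat t$ among them satisfies*
$$\hat t\asymp_P t_N,\qquad\|\hat\Pi(\hat t)-\Pi\|\asymp_P(N\gamma^\kappa)^{-1/2}. \tag{9}$$
*For a fixed scale $t$ and any $\nu$, the error is $\asymp_P(N\gamma^2)^{-1/2}$ when $\gamma\to0$ and $N\gamma^2\to\infty$.* [Proof: Appendix E.]

Thus the scale follows the signal power when $\nu<\beta$ and stays at the noise level when $\nu>\beta$. Following the signal is beneficial exactly when $\nu<2$.

**Corollary 1.** *Let $\gamma\to0$ and use the largest solution of (4). The estimator is consistent if $N\gamma^\kappa\to\infty$, and inconsistent if $N\gamma^\kappa$ equals any sufficiently large constant. If $c\ne p/2-1$, then for every $\nu$ strictly between $2$ and $\beta$ we have $\kappa=\max(\nu,2)$, whereas $c=p/2-1$ gives the optimal exponent $\min(\nu,2)$.* [Proof: Appendix E.]

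In particular, no other $c$ satisfies (8), even with additional logarithmic factors and the best choice of supported solution.

## V. Comparison with other estimators

### A. Sign covariance and M-estimators

An M-estimator of scatter is a positive definite solution of
$$\hat\Omega=\frac1N\sum_{n=1}^N\psi(s_n)\frac{X_nX_n^H}{s_n},\qquad s_n=X_n^H\hat\Omega^{-1}X_n. \tag{10}$$
We assume that $\psi$ is positive, non-decreasing and $C^1$ on $(0,\infty)$, with $\psi(s)+s\psi'(s)\le C(1+s)$. We also assume $\mathrm E\psi(\|W\|^2/\sigma^2)=p$ for some $\sigma$. This includes Tyler's estimator ($\psi\equiv p$) and the ML scatter estimator for $K$-distributed noise. Let $J_1=\mathrm E\min(1,\gamma/V)$.

**Theorem 3.** *Fix $F$ with $\mathrm EV^2<\infty$. If $N\to\infty$ and $NJ_1^2\to0$, the leading $q$-dimensional eigenspace of $\hat\Omega$ converges in law to a uniformly distributed subspace. The same holds for the sign covariance $N^{-1}\sum_n X_nX_n^H/\|X_n\|^2$. For any sequence of signal powers, the sign covariance has error $O_P\big(1/(\sqrt NJ_1)\big)$.* [Proof: Appendix F.]

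In $K$-distributed noise with $\nu<1$, we have $J_1\asymp\gamma^\nu$. These estimators then need $N\gtrsim\gamma^{-2\nu}$, against $\gamma^{-\nu}$ for the tuned MT-MUSIC. A fixed scale needs $\gamma^{-2}$, although it also rejects large outliers.

### B. Efficiency when the scale stays at the noise level

**Proposition 3.** *Fix $F$. Let $\gamma\to0$, $N\gamma^2\to\infty$, and $\hat t\to t_0\in(0,\infty)$ in probability. Then $\gamma\sqrt N(I-\Pi)\hat\Pi(\hat t)\Pi$ converges in law to $\mathcal E(t_0)^{-1/2}(I-\Pi)\Xi R^+$, where $\Xi$ has independent $\mathcal{CN}(0,1)$ entries, $R^+$ is the pseudo-inverse, and*
$$\mathcal E(t)=\frac{\big(\mathrm E[(1+V/t)^{-p-2}]\big)^2}{\mathrm E[V^2(1+2V/t)^{-p-2}]}. \tag{11}$$
*In Gaussian noise ($V\equiv1$), the largest solution of (4) converges to $t_0=c$.* [Proof: Appendix G.]

The same calculation without weights gives $\mathcal E=1$ for ordinary MUSIC in Gaussian noise. The relative efficiency there is thus $(1-(c+1)^{-2})^{p+2}$. It decays exponentially in $p$ for fixed $c$, and tends to one for $c=p/2-1$.

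## VI. Numerical examples

The table shows by how many dB the threshold signal power falls per tenfold increase of $N$ in $K$-distributed noise. The entries are asymptotic slopes computed from the results above, not simulations.

| $(p,\nu)$ | Best possible | $c=p/2-1$ | $c=5$ | Fixed $\tau$ | Sign, Tyler, ML (at most) |
|---|---|---|---|---|---|
| $(16,\,0.75)$ | 13.3 | 13.3 | 13.3 | 5 | 6.7 |
| $(4,\,0.75)$ | 13.3 | 13.3 | 5 | 5 | 6.7 |
| $(64,\,10)$ | 5 | 5 | 1 | 5 | 5 |

The first row is the setting of [1], where $c=5$ lies on the favorable side of the transition. The other rows show that this constant fails in opposite ways on a smaller and a larger array.

For $p=16$, passing from $c=5$ to $c=7$ also raises the Gaussian efficiency from $0.60$ to $0.75$. On small arrays the optimal constant is costly in Gaussian noise: its efficiency is $0.18$ for $p=4$.

## VII. Conclusion

The selection rule of Gaussian MT-MUSIC reaches the weak-signal threshold in all compound Gaussian noise, up to logarithms, precisely when $c=p/2-1$. This optimality concerns the sample size at which recovery becomes possible, for a fixed array and non-coherent signals. We do not claim that the error far above the threshold is minimax, or that the factor $L$ in (8) is sharp. Convergence of a particular iteration for solving (4) was not studied.

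## Appendix

### A. Proof of Proposition 1

Condition on $V=v$, put $x=\gamma/v$, and let $S'$ be an independent copy of $S$. The $\chi^2$-divergence of $X$ from $W$ is
$$\mathrm E\exp(2x\operatorname{Re}S^HA^HAS')-1=\mathrm E\cosh(2x\operatorname{Re}S^HA^HAS')-1 .$$
This is at most $Cx^2$ for small $x$, because the inner product has an exponential moment. The squared Hellinger distance is at most $\min(2,\chi^2)$, so
$$\mathsf H^2(P_{X|V},P_{W|V})\le C\min(1,\gamma/V)^2. \tag{12}$$
Convexity of $\mathsf H^2$, its subadditivity over products, and $\mathrm{TV}\le\mathsf H$ give the first claim.

Markov's inequality gives $J_*\le J$. Also,
$$J=\int_0^1F(\gamma/\sqrt y)\,dy\le\int_0^1\min(1,J_*/y)\,dy=J_*\log(e/J_*).$$
Hence $L\le\log(e/J)+\log L\le\log(e/J)+L/2$. ∎

### B. Proof of Proposition 2

*Part 1.* If $\|AS\|^2\ge s_0>0$, then
$$r\ge d\ge\mathrm E_w[p(1-a)+a^2\gamma s_0/t]\ge p-p^2t/(4\gamma s_0).$$
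If $S$ is Gaussian, then given $V$ the transformed variance along a top eigenvector of $R$ is $t(\gamma\|R\|+V)/(t+\gamma\|R\|+V)$. Hence $r\ge p-pt/(\gamma\|R\|)$. Since $\beta<p$, a small $\epsilon$ works in both cases.

*Part 2.* For $t\ge\epsilon\gamma$ we have $a^pe^{-\|AS\|^2/\epsilon}\le w\le a^p$. Independence of $a$ and $S$ gives the bounds on $Z$, and also
$$\mathrm E[a^{p+2}]\;\mathrm E\big[e^{-\|AS\|^2/\epsilon}SS^H\big]\preceq\mathrm E[wa^2SS^H]\preceq\mathrm E[a^p]\;\mathrm E[SS^H].$$
The matrix on the left is positive definite. It remains to note that $r-d=p\|G\|-\operatorname{tr}G$ and $\mathrm E[a^{p+2}]/Z\ge\mathrm E_w[a^2]\ge(1-b)^2$. ∎

### C. Bounds uniform in the scale

Let $h(t)$ be the vector of all entries of $(\hat Z-Z,\hat m,\hat M-M)$, and let $\delta=\|h\|/Z$.

**Lemma 1.** *For a positive non-increasing function $\omega$ and $0<t_1<t_2\le\infty$,*
$$\mathrm E\sup_{[t_1,t_2]}\omega\|h\|^2\le\frac CN\Big(\omega(t_1)Z(t_1)+\int_{t_1}^{t_2}\omega Z\,\frac{dt}t\Big). \tag{13}$$
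*The same bound holds for $\partial h$. Wherever $\delta\le1/2$,*
$$\|\hat B-B\|\le(4+2\|B\|)\delta. \tag{14}$$

*Proof.* Put $y=\|Y_n\|^2$. Each summand in (2), and its first two $\partial$-derivatives, has squared norm at most $C(1+y)^6e^{-2y}\le Ce^{-y}$. Thus $\mathrm E\|\partial^jh\|^2\le CZ/N$ for $j=0,1,2$. Now apply the Cauchy–Schwarz inequality to
$$\sup_{[t_1,t_2]}\omega\|h\|^2\le\omega(t_1)\|h(t_1)\|^2+2\int_{t_1}^{t_2}\omega\|h\|\,\|\partial h\|\,\frac{dt}t,$$
and likewise for $\partial h$. Finally, $\hat Z\ge Z/2$ and (3) give $\|\hat B-B\|\le2\delta+2\|B\|\delta+4\delta^2$. ∎

For $t\ge\epsilon\gamma$, Proposition 2 gives $\|B\|\le C$. We also use the Davis–Kahan bound [11], which for the structure (6) reads
$$\|\hat\Pi-\Pi\|\le2\|\hat B-B\|/\lambda_q(G). \tag{15}$$

**Lemma 2.** *If $r\ge\beta'>\beta$ on $(0,t_2]$, then this interval contains a supported solution with probability at most $C(p,\beta,\beta')/\sqrt k$.*

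*Proof.* The function $Z$ is continuous and increasing, with $Z(0+)=0$. Let $t_1$ be the largest $t\le t_2$ with $NZ(t)\le\sqrt k$. By Markov's inequality, $\mathrm P(N\hat Z(t_1)\ge k)\le k^{-1/2}$, which handles $(0,t_1]$.

If $t_1<t_2$, then $NZ(t_1)=\sqrt k$. Since $d\ge r/p\ge\beta'/p$, we have $Z(t)\ge Z(t_1)(t/t_1)^{\beta'/p}$ on $[t_1,t_2]$. So (13) with $\omega=Z^{-2}$ gives $\mathrm E\sup_{[t_1,t_2]}\delta^2\le C/\sqrt k$. When $\delta$ is below a small constant, (14) gives $\hat r\ge(1-2\delta)\beta'-4p\delta>\beta$. Markov's inequality completes the proof. ∎

### D. Proof of Theorem 1

*Step 1: a good event.* Here $\beta=2$. Let $\Phi_*$ be the maximum of $\Phi$ on $[\epsilon\gamma,\infty)$, attained at $t_*$. From $\mathrm E[a^p]\ge2^{-p}F(t)$ we get $\Phi_*\ge J/(CL)$. Since $p\ge3$, we have $Z\le\mathrm E[\min(1,t/V)^3]$, and
$$\int_{\epsilon\gamma}^\infty\frac{\gamma^2}{t^2}\min(1,t/V)^3\,\frac{dt}t\le\min\Big(\frac1{2\epsilon^2},\frac{3\gamma^2}{2V^2}\Big).$$
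Hence $\int_{\epsilon\gamma}^\infty\Phi\,dt/t\le CJ$. Also $\Phi(\epsilon\gamma)\le J/\epsilon^2$. Apply (13) with $\omega=(\gamma/t)^2$. With probability at least $1-\alpha/2$,
$$\frac\gamma t\|h(t)\|\le\eta\,\Phi_*\quad\text{for all }t\ge\epsilon\gamma,\qquad\eta=\frac{CL}{\sqrt{\alpha NJ}}. \tag{16}$$
For large $K$, Lemma 2 and Proposition 2 exclude supported solutions in $(0,\epsilon\gamma]$ with probability at least $1-\alpha/2$. We work on both events. Increasing $K$ makes $\eta$ as small as we wish.

Define the constant $\rho=\frac14e^{-(C_1+1)/\epsilon}$ and the compact set
$$\mathcal T=\{t\ge\epsilon\gamma:\ \Phi(t)\ge\rho\Phi_*\}.$$
On $\mathcal T$, (16) gives $\delta\le\eta\gamma/(\rho t)$. For small $\eta$, (14) then yields
$$\|\hat B-B\|\le C\eta\gamma/t,\qquad|\hat r-r|\le\min(\gamma/t,\ 1/4)\qquad\text{on }\mathcal T. \tag{17}$$
Since $\partial\log\Phi=d-2$, Proposition 2 gives
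$$|\partial\log\Phi-(\hat r-2)|\le(C_1+1)\gamma/t\qquad\text{on }\mathcal T. \tag{18}$$

*Step 2: a good solution exists.* Starting from $t_*$, increase $t$ if $\hat r(t_*)>2$ and decrease it if $\hat r(t_*)<2$. Stop at the first solution of (4). Along this path, the term $\hat r-2$ contributes non-negatively to the change in $\log\Phi$. So, while the path stays in $\mathcal T$, (18) gives
$$\log\frac{\Phi(t)}{\Phi_*}\ge-\int_{\epsilon\gamma}^\infty(C_1+1)\frac{\gamma}{s^2}\,ds=\log(4\rho).$$
The path therefore cannot leave $\mathcal T$ through a point where $\Phi=\rho\Phi_*$. It cannot leave through $\epsilon\gamma$ with $\hat r<2$ either, because there $\hat r\ge5/2-1/4$. As $\mathcal T$ is compact, the path ends at a solution $t'$ with $\Phi(t')\ge4\rho\Phi_*$. This solution is supported, since for large $K$
$$N\hat Z(t')\ge NZ(t')/2\ge2\rho\epsilon^2N\Phi_*\ge NJ/(CL)\ge k.$$

*Step 3: the selected solution is good.* The supported solutions form a compact set, because $\hat Z(0+)=0$ and $\hat r(\infty)=0$. So $\hat t$ exists, and $\hat t>\epsilon\gamma$. By (16), $(\gamma/t)^2\hat Z(t)$ is within $\eta\Phi_*/\epsilon$ of $\Phi(t)$ for all $t\ge\epsilon\gamma$. Thus
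$$\Phi(\hat t)\ge(4\rho-2\eta/\epsilon)\Phi_*\ge\rho\Phi_*,$$
that is, $\hat t\in\mathcal T$. At $\hat t$, (17) gives $b\le r/p\le9/(4p)\le3/4$, and so $\lambda_q(G)\ge\gamma/(16C_1\hat t)$. By (15) and (17), the error is at most $C\eta$. ∎

### E. Proofs of Theorem 2 and Corollary 1

Substituting $v=tx$ in $Z=\mathrm Ew$ gives
$$Z=\frac{t^\nu}{\Gamma(\nu)}\int_0^\infty \frac{x^{\nu-1}e^{-tx}}{(1+x)^{p}}\;\mathrm E\exp\Big(-\frac{\gamma\|AS\|^2}{t(1+x)}\Big)dx,$$
and differentiation gives
$$d=\nu-\mathrm E_wV+\frac\gamma t\,\mathrm E_w[a\|AS\|^2]. \tag{19}$$
The weights decrease with $\|X_n\|$, so Chebyshev's sum inequality gives $\hat r(t)\le(p/t)N^{-1}\sum_n\|X_n\|^2$. The average converges to $p\nu$. Hence, for a large constant $T$, we have $\hat r<\beta$ on $[T,\infty)$ with probability tending to one.

*Step 1: the solutions when $\nu<\beta$.* By (19) and Proposition 2, $r\le\nu+C\gamma/t$ for $t\ge\epsilon\gamma$. So $r\le(\nu+\beta)/2$ for $t\ge C_2\gamma$, with a suitable $C_2$. Since $\nu<p$, the integral above shows that $Z\asymp t^\nu$ on $[\epsilon\gamma,T]$. By (13) with $\omega=Z^{-2}$,
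$$\mathrm E\sup_{[\epsilon\gamma,T]}\delta^2\le C/(N\gamma^\nu)\to0 .$$
With probability tending to one, therefore, $\hat r(\epsilon\gamma)>\beta$, $\hat r<\beta$ on $[C_2\gamma,\infty)$, and $N\hat Z(\epsilon\gamma)\ge k$. Together with Lemma 2, this shows that supported solutions exist and all lie in $[\epsilon\gamma,C_2\gamma]$.

*Step 2: the solutions when $\nu>\beta$.* Let $\mathrm E_0$ and $d_0$ denote $\mathrm E_w$ and $d$ at $\gamma=0$. Then
$$d_0=\nu-\mathrm E_0V=p-p\,\mathrm E_0a.$$
Under $\mathrm E_0$, the density of $V$ is proportional to $(t+v)^{-p}v^{\nu-1}e^{-v}$. This family has a strictly increasing likelihood ratio, so $d_0$ strictly decreases. As $t\to0$, $\mathrm E_0V\to\max(\nu-p,0)$. Thus $d_0$ decreases from $\mu=\min(\nu,p)>\beta$ to $0$, and equals $\beta$ at a unique $t_0$.

For $t\ge\epsilon\gamma$, Proposition 2 gives $\mathrm E_wV\le C_1\mathrm E_0V$ and $\mathrm E_wa\le C_1\mathrm E_0a$. Using (19) if $\mu=\nu$ and (6) if $\mu=p$, we get
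$$r\ge d\ge\mu-C_1(\mu-d_0).$$
With Part 1 of Proposition 2, this provides $t_2<t_0$ and $\beta'>\beta$, independent of $\gamma$, such that $r\ge\beta'$ on $(0,t_2]$. Lemma 2 excludes supported solutions there. On $[t_2,T]$, (6) and Lemma 1 give $\hat r\to d_0$ uniformly in probability. Since $k=o(N)$, supported solutions exist and all converge to $t_0$.

*Step 3: upper bound on the error.* In both cases $\hat t$ lies, with probability tending to one, in a deterministic interval $\mathcal I\subset[\epsilon\gamma,\infty)$ whose endpoints are constant multiples of $t_N$. A fixed scale is included by taking $(\kappa,t_N)=(2,1)$. Put $z=t_N^\nu$, so that $z(\gamma/t_N)^2=\gamma^\kappa$.

On $\mathcal I$ we have $Z\asymp z$ and $\mathrm E[a^{p+2}]\ge2^{-p-2}F(t)\ge z/C$. By Proposition 2, the non-zero eigenvalues of $G$ are of order $\gamma/t_N$. By Lemma 1, $\delta$ and $\|\hat B-B\|$ are $O_P((Nz)^{-1/2})$ uniformly on $\mathcal I$. Now (15) gives the upper bound in (9).

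*Step 4: lower bound on the error.* Fix unit vectors $e$ in the range of $A$ and $f$ orthogonal to that range. Let
$$\xi(t)=\sqrt{N/z}\;f^H\hat M(t)e .$$
We show that this complex-valued curve stays away from zero.

Its summands are independent and bounded by $C(Nz)^{-1/2}\to0$. They are circularly symmetric, since rotating the phase of $f^H\zeta$ changes neither $\|X\|$ nor $e^HX$. The variance of $\xi(t)$ is at most $C$ by the proof of Lemma 1. It is also at least $1/C$. Indeed, the event $\{t\le V\le2t,\ \|S\|\le C\}$ has probability at least $z/C$, and on it $X/\sqrt t$ is conditionally Gaussian with bounded mean and covariance between $I$ and $2I$. Lindeberg's theorem thus gives
$$\limsup\mathrm P(|\xi(s_N)|\le x)\le Cx^2$$
for every deterministic sequence $s_N\in\mathcal I$. Lemma 1 gives $\mathrm E\sup_{\mathcal I}|\partial\xi|^2\le C$.

For $x\in(0,1)$, take a grid of at most $C/x$ points with mesh $x$ in $\log t$. If $\inf_{\mathcal I}|\xi|\le x^{3/4}$, then either $\sup_{\mathcal I}|\partial\xi|>x^{-1/4}$ or $|\xi|\le2x^{3/4}$ at a grid point. Consequently,
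$$\limsup\mathrm P\big(\inf\nolimits_{\mathcal I}|\xi|\le x^{3/4}\big)\le C\sqrt x.$$
The centering term in (3) is uniformly $O_P(1/(Nz))$. Hence $\inf_{\mathcal I}|f^H\hat Be|\asymp_P(Nz)^{-1/2}$.

Finally, $\hat G=\hat B-bI$ commutes with $\hat\Pi$, and $\sup_{\mathcal I}\|\hat G\|=O_P(\gamma/t_N)$. The lower bound in (9) follows from
$$|f^H\hat Be|\le\|(I-\Pi)\hat G\Pi-(I-\hat\Pi)\hat G\hat\Pi\|\le2\|\hat G\|\,\|\hat\Pi-\Pi\|.\qquad∎$$

*Proof of Corollary 1.* For consistency, apply Theorem 2 with $k=(N\gamma^\kappa)^{1/2}$. Suppose that consistency also held along $N\gamma^\kappa=\ell_j$ for each member of a sequence of constants $\ell_j\to\infty$. Choose $N_j\ge j\ell_j$ such that the error exceeds $1/\ell_j$ with probability at most $1/j$. Along this sequence, Theorem 2 gives an error $\asymp_P\ell_j^{-1/2}$, a contradiction. The last assertion follows from the definition of $\kappa$ and Proposition 1. ∎

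### F. Proof of Theorem 3

Rescale so that $\sigma=1$. Let $\Psi(x)=\psi(\|x\|^2)xx^H/\|x\|^2-I$, and for Hermitian $\Lambda$ let
$$\hat\Psi(\Lambda)=\frac1N\sum_n\Psi(e^{-\Lambda/2}X_n).$$
Then $e^\Lambda$ solves (10) exactly when $\hat\Psi(\Lambda)=0$. We have $\mathrm E\Psi(W)=0$ and $\|\Psi(x)\|+\|x\|\,\|\nabla\Psi(x)\|\le C(1+\|x\|^2)$.

*The limit at $\Lambda=0$.* The hypothesis forces $\gamma\to0$. By (12) and the Cauchy–Schwarz inequality, applied conditionally on $V$,
$$\|\mathrm E\Psi(X)\|\le C\,\mathrm E[(1+V)\min(1,\gamma/V)]\le C(J_1+\gamma)\le CJ_1=o(N^{-1/2}).$$
Dominated convergence gives $\mathrm E\|\Psi(X)-\Psi(W)\|^2\to0$. So $\sqrt N\hat\Psi(0)$ has the same Gaussian limit as under noise alone.

The traceless part of that limit is non-zero and invariant in law under unitary conjugation. This action is irreducible, so the law is isotropic. Its eigenvalues are therefore almost surely distinct, and its eigenspaces are uniformly distributed. With $\psi\equiv p$, this proves the claim for the sign covariance.

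*Linearization.* By dominated convergence and the law of large numbers, the derivative of $\hat\Psi$ converges in probability, uniformly on $\|\Lambda\|\le N^{-1/4}$, to
$$D[\Lambda]=-\Lambda+\frac{p-\bar\psi}{p(p+1)}\big(\Lambda+(\operatorname{tr}\Lambda)I\big),\qquad\bar\psi=\mathrm E\big[\|W\|^2\psi'(\|W\|^2)\big].$$
Here we used $\mathrm E[(U^H\Lambda U)UU^H]=(\Lambda+(\operatorname{tr}\Lambda)I)/(p(p+1))$ for a uniform unit vector $U$. The map $D$ multiplies traceless matrices by $-(p^2+\bar\psi)/(p^2+p)$ and the identity by $-\bar\psi/p$. If $\bar\psi=0$, then $\psi\equiv p$ and $\hat\Psi$ is traceless, and we restrict to traceless $\Lambda$.

In either case $D$ is invertible. With probability tending to one, $\Lambda\mapsto\Lambda-D^{-1}\hat\Psi(\Lambda)$ is a contraction of the ball above. Its fixed point is $-D^{-1}\hat\Psi(0)+o_P(N^{-1/2})$, whose leading eigenspace has the asserted limit.

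*Uniqueness up to scale.* We use geodesic convexity [12]. After a linear change of coordinates, any two solutions are $I$ and $e^\Lambda$. Let $\varrho'(l)=\psi(e^l)$. The function
$$x\mapsto\frac1N\sum_n\varrho\big(\log X_n^He^{-x\Lambda}X_n\big)+x\operatorname{tr}\Lambda$$
is convex and stationary at $0$ and $1$. Since $\varrho'>0$, each logarithm is affine in $x$, so each $X_n$ is an eigenvector of $\Lambda$. For $N>p$ the snapshots are almost surely in general position, and $\Lambda$ must be scalar.

*Upper bound for the sign covariance.* Its expectation is $\int_0^\infty Z(G+bI)\,dt/t$. By Proposition 2, the eigenvalue gap is at least $C^{-1}\int_\gamma^\infty\gamma F(t)t^{-2}dt=J_1/C$. The sampling error is $O_P(N^{-1/2})$, and the Davis–Kahan bound applies. ∎

*The ML weight.* For $K$-distributed noise, $\psi=-sg'/g$ with $g(s)=\mathrm E[V^{-p}e^{-s/V}]$. Equivalently, $\psi(s)$ is the mean of $y$ under the density proportional to $y^{p-\nu-1}e^{-y-s/y}$. Hence $\psi'=\mathrm Ey\;\mathrm E(1/y)-1>0$. Integration by parts gives
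$$s\psi'=\psi(\psi-p+\nu)-s,\qquad\psi^2\le\mathrm Ey^2=(p-\nu+1)\psi+s,$$
and $\mathrm E\psi(\|W\|^2)=p$. So the assumptions on $\psi$ hold.

### G. Proof of Proposition 3

Let $\Delta=(\hat B-B)(\hat t)$, which is $O_P(N^{-1/2})$ by Lemma 1. With $a$ evaluated at $t_0$, (6) gives
$$G(\hat t)=\frac{\gamma\,\mathrm E[a^{p+2}]}{t_0\,\mathrm E[a^p]}R+o_P(\gamma).$$
First-order perturbation of the eigenprojector gives
$$(I-\Pi)\hat\Pi\Pi=(I-\Pi)\Delta\, G(\hat t)^++O_P\big(1/(N\gamma^2)\big).$$
By (3) and the bound on $\partial h$ in Lemma 1,
$$\sqrt N(I-\Pi)\Delta\Pi=\sqrt N(I-\Pi)\hat M(t_0)\Pi/\mathrm E[a^p]+o_P(1).$$
Express $\sqrt N(I-\Pi)\hat M(t_0)\Pi$ in orthonormal bases of the two subspaces. Its entries are centered, and their covariances converge to those at $\gamma=0$. By Lindeberg's theorem and phase symmetry, they converge to independent proper Gaussian variables with variance
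$$t_0^{-2}\,\mathrm E\big[e^{-2\|W\|^2/t_0}|W_1|^2|W_2|^2\big]=t_0^{-2}\,\mathrm E\big[V^2(1+2V/t_0)^{-p-2}\big],$$
where $W_1,W_2$ are coordinates of $W$. Combining the displays proves the limit law.

If $V\equiv1$, then $r\ge pb=p/(1+t)$, and $r\to p/(1+t)$ locally uniformly. Step 2 of Appendix E applies with $d_0=p/(1+t)$, which equals $\beta$ at $t_0=c$. ∎

## References

[1] K. Todros and A. O. Hero, "Robust multiple signal classification via probability measure transformation," arXiv:1508.01625, 2015.

[2] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[3] S. Visuri, H. Oja and V. Koivunen, "Subspace-based direction-of-arrival estimation using nonparametric statistics," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, "Complex elliptically symmetric distributions: survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, 2012.

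[5] Y. I. Abramovich, O. Besson and B. A. Johnson, "Bounds for maximum likelihood regular and non-regular DoA estimation in K-distributed noise," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] O. Besson, Y. Abramovich and B. Johnson, "Direction-of-arrival estimation in a mixture of K-distributed and Gaussian noise," *Signal Process.*, vol. 128, 2016.

[7] D. Hong, F. Yang, J. A. Fessler and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[8] D. Hong, K. Gilman, L. Balzano and J. A. Fessler, "HePPCAT: probabilistic PCA for data with heteroscedastic noise," arXiv:2101.03468.

[9] K. Todros, "Measure transformed quasi score test with application to location mismatch detection," arXiv:1610.08278.

[10] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[11] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

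[12] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.
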